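# When Does Fat Shattering Bound the Complexity of Convex Optimization?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Srebro & Sridharan (2012) showed that the oracle complexity of Lipschitz convex optimization is at least the fat-shattering dimension of the associated linear class. They asked for an upper bound in terms of the same quantity. We prove such a bound for arbitrary feasible sets and sets of sub-gradients. It is a sum over scales with universal constants and no dependence on the ambient dimension. When the fat-shattering dimension grows as $\beta^{-q}$ with $q<1$, the two bounds match up to a constant factor. This threshold is exact: for $q\ge1$ no dimension-free bound exists. For $1\le q\le2$ we determine the worst-case dependence on the dimension $d$ up to constants, over a wide range of accuracies. It is $\log^{3/2}d$ at $q=1$ and $d^{1-1/q}$ above it.

## 1 Introduction

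Suppose we wish to minimize a convex function over a convex set $\mathcal W$, knowing only that its sub-gradients lie in a centrally symmetric set $\mathcal X$. In the model of Nemirovski & Yudin (1983), the difficulty of this task is the number $m(\beta)$ of local queries needed to guarantee sub-optimality $\beta$. The same two sets define a learning problem, with linear predictors from $\mathcal W$ and inputs from $\mathcal X$. Its difficulty is measured by the fat-shattering dimension $\mathrm{fat}_\beta$. Srebro & Sridharan (2012) proved that

$$m(\beta)\ge \mathrm{fat}_{2\beta},$$

so that fast optimization implies learnability. They closed by asking whether fat shattering also bounds $m(\beta)$ from above.

Earlier answers either restrict the geometry or use a larger dimension. Sridharan (2012) treats families of high-dimensional problems for which mirror descent is nearly optimal. Bullins *et al.* (2026) give a general bound in terms of the *sequential* fat-shattering dimension, and show that for $\ell_p$ geometries this agrees with the ordinary dimension up to logarithms. The rates they derive reach $1/T$ at best after $T$ queries. Martínez-Rubio & Guzmán (2026) give efficient methods for those geometries.

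Our main result bounds $m(\beta)$ using only the ordinary fat-shattering dimension. To illustrate it, suppose that $\mathrm{fat}_\theta\le(V/\theta)^q$ for all $\theta>0$, and put $n=(V/\beta)^q$. Among such problems in dimension $d$, the largest oracle complexity has the following order, with constants depending only on $q$.

| Exponent | Worst-case $m(\beta)$ | Range of the matching lower bound |
|---|---|---|
| $0<q<1$ | $n$ | $4\le n\le d$ |
| $q=1$ | $n\log^{3/2}(2d/n)$ | $\log^3d\le n\le d^{1/10}$ |
| $1<q\le2$ | $n^{1/q}d^{1-1/q}$ | $C\log d\le n\le d$ |

The first upper bound also holds in infinite dimension. Thus fat shattering characterizes every polynomial rate of optimization faster than $1/T$, and it characterizes no other polynomial rate.

The algorithm is a center of gravity method in which the remaining candidates are blurred by log-concave noise. We build the noise by adapting a construction of Hardt & Talwar (2010) from differential privacy.

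Section 2 gives definitions and tools. Section 3 proves the upper bound, and Section 4 applies it to polynomial rates. Section 5 proves the matching lower bounds. Three supporting proofs appear in the Appendix.

## 2 Oracle Complexity, Shattering and Entropy

Let $\mathcal W$ be a nonempty convex subset of a real topological vector space. Let $\mathcal X$ be a centrally symmetric subset of its dual, with $\sup_{\mathcal W\times\mathcal X}|\langle w,x\rangle|<\infty$. We consider convex functions on $\mathcal W$ that have a sub-gradient in $\mathcal X$ at every point. The letters $c,C$ denote positive universal constants, which may change between occurrences, and $|\cdot|$ is the Euclidean norm.

**Definition 1.** An oracle is *local* if its answer at $w$ is the same for any two functions that agree near $w$. The *oracle complexity* $m(\beta)$ is the least number of queries in $\mathcal W$ after which a deterministic algorithm, using some local oracle, can always output a $\beta$ sub-optimal point.

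Our upper bound uses only the function value and an arbitrary sub-gradient in $\mathcal X$. Our lower bounds hold for every local oracle.

**Definition 2.** Points $x_1,\dots,x_k\in\mathcal X$ are *$\theta$-shattered* if there are thresholds $s_i$ such that, for each $\sigma\in\{\pm1\}^k$, some $w\in\mathcal W$ satisfies $\sigma_i(\langle w,x_i\rangle-s_i)>\theta/2$ for all $i$. The largest such $k$ is $\mathrm{fat}_\theta$.

**Definition 3.** For a probability measure $\nu$ on $\mathcal X$, let $\mathcal N(\nu,\theta)$ be the least number of closed $L_2(\nu)$ balls of radius $\theta$ covering the class $\{x\mapsto\langle w,x\rangle:w\in\mathcal W\}$. The *uniform entropy* is $H(\theta)=\sup_\nu\log\mathcal N(\nu,\theta)$, over finitely supported $\nu$.

Write $\mathcal W(x_1,\dots,x_k)=\{(\langle w,x_i\rangle)_{i\le k}:w\in\mathcal W\}$. If the points are $\theta$-shattered, this convex set contains a cube of side $\theta$, by the separation theorem. Taking $\nu$ uniform on the points gives

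$$\operatorname{vol}\mathcal W(x_1,\dots,x_k)\le e^{H(\theta)}\big(\sqrt{2\pi e}\,\theta\big)^k. \tag{1}$$

The next lemma is a variant of the entropy bounds of Rudelson & Vershynin (2006). It is proved in the Appendix.

**Lemma 1.** *For every $\theta>0$,*

$$\mathrm{fat}_{12\theta}\le H(\theta),\qquad H(6\theta)\le C\sum_{j\ge0}(j+1)^2\,\mathrm{fat}_{2^j\theta}.$$

### 2.1 Tools

Besides standard Gaussian estimates, we use four published results.

- **Grünbaum's inequality** (see Lovász & Vempala, 2007). Under a log-concave probability density, a closed halfspace containing the centroid has mass at least $1/e$.
- **The slicing theorem** (Klartag & Lehec, 2025), in its equivalent form for densities. A log-concave probability density on $\mathbb R^k$ with covariance $\Sigma$ is bounded by $C^k/\sqrt{\det\Sigma}$.
- **The KKM lemma** (Knaster *et al.*, 1929). Let $D_1,\dots,D_N$ be closed subsets of the probability simplex. If every $\nu$ belongs to some $D_j$ with $\nu_j>0$, then the sets have a common point.
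- **Spencer's rounding theorem** (Spencer, 1985; Lovász *et al.*, 1986). If $U\in[-1,1]^{r\times J}$ and $y\in[-1,1]^J$, then some $y'\in\{\pm1\}^J$ satisfies $\|U(y-y')\|_\infty\le C\sqrt r$.

## 3 Upper Bound On Oracle Complexity

Define

$$\Psi(\beta)=\Bigg(\sum_{j\ge0}\Big(2^{-j}\big(1+H(2^{-j}\beta)\big)\Big)^{2/3}\Bigg)^{3/2}.$$

**Theorem 2.** *For every pair $(\mathcal W,\mathcal X)$ and every $\beta>0$, we have $m(C\beta)\le C\Psi(\beta)$. Consequently,*

$$m(C\beta)\le C\Bigg[1+\sum_{j\ge0}(j+1)^2\,\mathrm{fat}_{2^j\beta}+\Bigg(\sum_{j\ge1}\big(2^{-j}\,\mathrm{fat}_{2^{-j}\beta}\big)^{2/3}\Bigg)^{3/2}\Bigg]. \tag{2}$$

In dimension $d$, with $|\langle w,x\rangle|\le1$, we have $H(\theta)\le d\log(3/\theta)$ for $\theta\le1$. The first inequality then recovers the classical bound $O(d\log(1/\beta))$.

The proof rests on the following object.

**Definition 4.** Let $F\subset\mathbb R^N$ be compact and convex. A *$(\kappa,\tau)$-noise* for $F$ consists of linear maps $Q:\mathbb R^N\to\mathbb R^M$ and $R:\mathbb R^M\to\mathbb R^N$ with $RQ=I$, and a random vector $\xi\in\mathbb R^M$ with a positive log-concave density $p$, such that

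$$\int\sup_{u\in F}p(y-Qu)\,dy\le e^\kappa,\qquad \max_{j\le N}\mathbb E|(R\xi)_j|\le\tau.$$

The integral is the Shtarkov integral of the translates of $p$, familiar from universal coding.

### 3.1 Cutting With Noise

**Lemma 3.** *Suppose $F$ has a $(\kappa,\tau)$-noise, and let $\gamma=10\tau$. There is a deterministic rule choosing $c_t\in\mathbb R^N$ from $a_0,\dots,a_{t-1}$ with the following property. For any vectors $a_t$ with $\|a_t\|_1\le1$, the set*

$$F_t=\{u\in F:\langle a_s,c_s-u\rangle\ge\gamma\ \text{ for all }s<t\}$$

*is empty once $t>10\kappa$.*

*Proof.* While $F_t$ is nonempty, put

$$p_t(z)=p(z)\exp\Big(-\frac1\gamma\sum_{s<t}|\langle a_s,Rz\rangle|\Big),\qquad g_t(y)=\sup_{u\in F_t}p_t(y-Qu),\qquad Z_t=\int g_t .$$

Since $F_t$ is convex, $g_t$ is log-concave. Let $c_t$ be the image under $R$ of its centroid.

Everywhere $g_{t+1}\le g_t$. If $\langle a_t,Ry-c_t\rangle\ge0$ and $u\in F_{t+1}$, then $\langle a_t,R(y-Qu)\rangle\ge\gamma$. Hence $g_{t+1}\le g_t/e$ on a halfspace containing the centroid. Grünbaum's inequality gives

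$$Z_{t+1}\le\Big(1-\frac{1-1/e}{e}\Big)Z_t\le e^{-1/5}Z_t .$$

On the other hand, if $F_t$ is nonempty, Jensen's inequality gives $Z_t\ge\int p_t\ge e^{-t\tau/\gamma}=e^{-t/10}$. Since $Z_0\le e^\kappa$, this forces $t\le10\kappa$. ∎

### 3.2 Constructing the Noise

**Lemma 4.** *Let $F\subset\mathbb R^N$ be compact and convex, let $n\ge1$ be an integer, and put $n_i=2^in$. Suppose that for every $i\ge0$ and every probability vector $\nu$, the set $F$ is covered by at most $e^{n_i}$ balls of radius $\rho_i>0$ in $L_2(\nu)$. If*

$$\Gamma=\Big(\sum_{i\ge0}(2^i\rho_i)^{2/3}\Big)^{3/2}<\infty,$$

*then $F$ has a $(4n,C\Gamma)$-noise.*

As in Hardt & Talwar (2010), we use noise shaped like the body in its directions of small variance, and recurse on the remaining directions. This controls the average variance under a fixed $\nu$. Mixing the resulting densities over $\nu$ would destroy log-concavity. We therefore make the construction continuous in $\nu$ and apply the KKM lemma.

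*Proof.* **Step 1: the recursion.** Fix $\nu$ with positive entries, and let $\Delta=\operatorname{diag}(\sqrt{\nu_j})$. Choose $i_0$ with $2n_{i_0}\ge N$, and put $Q_{i_0}=\Delta$.

For $i=i_0,\dots,0$, let $K_i=Q_iF$. Let $\zeta_i\in\mathbb R^N$ have density proportional to

$$\exp\big(-N\operatorname{dist}(y,K_i)^2/\rho_i^2\big),$$

and let $\Sigma_i$ be its covariance. With $\varphi(s)=\min\{1,(s-1)_+\}$ and a large universal constant $\Lambda$, set

$$\lambda_i=\Lambda\rho_i^2/n_i,\qquad A_i=\varphi(\Sigma_i/\lambda_i),\qquad Q_{i-1}=A_iQ_i .$$

We claim that

$$\operatorname{rank}A_i\le n_i,\qquad \operatorname{tr}\big((I-A_i)^2\Sigma_i\big)\le C\rho_i^2. \tag{3}$$

Let $\Pi$ be the nearest-point map onto $K_i$, and let $y_0\in K_i$. Integration by parts gives

$$N=\frac{2N}{\rho_i^2}\,\mathbb E\langle\zeta_i-\Pi\zeta_i,\zeta_i-y_0\rangle\ge\frac{2N}{\rho_i^2}\,\mathbb E\operatorname{dist}(\zeta_i,K_i)^2 .$$

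So $\zeta_i$ is within $\rho_i$ of $K_i$ with probability at least $1/2$. The set $K_i$ is the image of $\Delta F$ under a contraction, and is therefore covered by $e^{n_i}$ Euclidean balls of radius $\rho_i$. It follows that some ball of radius $2\rho_i$ has probability at least $e^{-2n_i}$.

Suppose $\Sigma_i$ had $n_i$ eigenvalues above $\lambda_i$. Apply the slicing theorem to the marginal of $\zeta_i$ on the span of the corresponding eigenvectors. It bounds the probability of any such ball by

$$\big(C\rho_i^2/(n_i\lambda_i)\big)^{n_i/2}=(C/\Lambda)^{n_i/2}.$$

For large $\Lambda$ this is a contradiction. This proves the rank bound, and hence $\operatorname{rank}Q_i\le2n_i$ for all $0\le i\le i_0$.

The vector $\zeta_i$ splits into independent components in the range of $Q_i$ and in its orthogonal complement. The second is Gaussian, with total variance at most $\rho_i^2/2$. Each eigenvalue belonging to the first contributes at most $2\lambda_i$ to the trace in (3). That trace is thus at most $4n_i\lambda_i+\rho_i^2/2$, proving the claim.

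**Step 2: the noise.** Put $Q_*=A_0^{1/2}Q_0$, and define

$$Qu=(Q_*u,Q_0u,\dots,Q_{i_0}u),\qquad R(y_*,y_0,\dots,y_{i_0})=\Delta^{-1}\Big(A_0^{1/2}y_*+\sum_{i=0}^{i_0}(I-A_i)y_i\Big).$$

The sum telescopes, so $RQ=I$. Let $\xi$ have independent blocks

$$\xi_*\sim N(0,\rho_0^2I/n),\qquad \xi_i=t_i(\zeta_i-\mathbb E\zeta_i),\qquad t_i=2^i\Big(\frac{\Gamma}{2^i\rho_i}\Big)^{2/3}.$$

These weights satisfy $\sum_i2^i/t_i\le1$ and $\sum_it_i^2\rho_i^2\le\Gamma^2$. By (3),

$$\sum_j\nu_j\,\mathbb E(R\xi)_j^2=\mathbb E|\Delta R\xi|^2\le\rho_0^2+C\sum_it_i^2\rho_i^2\le C_1\Gamma^2 \tag{4}$$

for a universal constant $C_1$.

**Step 3: the Shtarkov integral.** The integral is at most the product of the corresponding integrals for the blocks.

Up to translation, $\xi_i$ has density proportional to $\exp(-b\operatorname{dist}(y,t_iK_i)^2)$ for some $b>0$. Taking the supremum over shifts in $K_i$ replaces $t_iK_i$ by $(t_i+1)K_i$. The directions orthogonal to the range $E$ of $Q_i$ factor out. For $\lambda\ge1$, the substitution $y=\lambda z$ gives

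$$\int_Ee^{-b\operatorname{dist}(y,\lambda t_iK_i)^2}dy\le\lambda^{\dim E}\int_Ee^{-b\operatorname{dist}(z,t_iK_i)^2}dz .$$

Block $i$ therefore contributes at most $(1+1/t_i)^{2n_i}$. The product of these factors is at most $e^{2n}$.

The set $Q_*F$ lies in a subspace of dimension at most $n$, where it is covered by $e^n$ balls of radius $\rho_0$. By the inequality $|y-v|^2\ge|y|^2/2-|v|^2$, each ball contributes at most $e^{n/2}2^{n/2}$. So the Gaussian block contributes at most $e^{2n}$, and we may take $\kappa=4n$.

**Step 4: choosing $\nu$.** For an arbitrary probability vector $\nu$, run the construction with the average of $\nu$ and the uniform distribution. Let $v_j(\nu)=\mathbb E(R\xi)_j^2$.

This function is continuous. Indeed, if $Q_i$ depends continuously on $\nu$, then so does $K_i$ in Hausdorff distance. So does $\Sigma_i$, by dominated convergence, and hence so do $A_i$ and $Q_{i-1}$.

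By (4), $\sum_j\nu_jv_j(\nu)\le2C_1\Gamma^2$. The closed sets $\{\nu:v_j(\nu)\le2C_1\Gamma^2\}$ thus satisfy the hypothesis of the KKM lemma. At a common point, $\mathbb E|(R\xi)_j|\le C\Gamma$ for every $j$. ∎

### 3.3 The Algorithm

*Proof of Theorem 2.* Assume $\Psi(\beta)<\infty$. Put $h_j=1+H(2^{-j}\beta)$ and $n=\lceil\Psi(\beta)\rceil\ge h_0$. Let $j(i)$ be the largest $j\le2i$ with $h_j\le2^in$, and let $\rho_i=2^{-j(i)}\beta$. Then $H(\rho_i)\le2^in$.

If $j(i)<2i$, then $2^in<h_{j(i)+1}$. Summing a geometric series for each value of $j(i)$ gives

$$\sum_i(2^i\rho_i)^{2/3}\le\sum_i(2^{-i}\beta)^{2/3}+C\sum_j\big(2^{-j}\beta h_{j+1}/n\big)^{2/3}\le C\beta^{2/3}.$$

In particular $2^i\rho_i\to0$. We show in the Appendix that $\mathcal X$ is then totally bounded in the seminorm

$$\|x\|_{\mathcal W}=\sup_{w,w'\in\mathcal W}\langle w-w',x\rangle .$$

Let $\gamma=C\beta$ with $C$ large enough, and take a finite $\gamma$-net $x_1,\dots,x_N$ of $\mathcal X$. Put $\pi(w)=(\langle w,x_j\rangle)_{j\le N}$, and let $F$ be the closure of $\pi(\mathcal W)$. By Lemma 4, $F$ has a $(4n,\gamma/10)$-noise. Run the rule of Lemma 3, choosing $a_t$ as follows.

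- If $\|\pi(w)-c_t\|_\infty\ge2\gamma$ for all $w\in\mathcal W$, separation gives $a_t$ with $\|a_t\|_1=1$ and $\langle a_t,c_t-u\rangle\ge2\gamma$ on $F$. Use this vector and make no query. No point is removed.
- Otherwise, query some $w_t\in\mathcal W$ with $\|\pi(w_t)-c_t\|_\infty<2\gamma$. Find a net point $x_j$ within $\gamma$ of the returned sub-gradient, and put $a_t=e_j$.

Consider the second case, and suppose $f(w)\le f(w_t)-4\gamma$. By convexity, $\langle w_t-w,x_j\rangle\ge3\gamma$. Hence $(c_t-\pi(w))_j\ge\gamma$, and $\pi(w)$ is not removed at this step.

After at most $40n+1$ steps every point has been removed. The best queried point is therefore $4\gamma$ sub-optimal, which proves the first inequality.

For (2), let $B=1+\sum_{j\ge0}(j+1)^2\mathrm{fat}_{2^j\beta}$. Lemma 1 gives

$$1+H(6\cdot2^{-j}\beta)\le C(j+1)^2B+C\sum_{i=1}^j(j-i+1)^2\,\mathrm{fat}_{2^{-i}\beta}.$$

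Insert this into $\Psi(6\beta)$, use the subadditivity of $z\mapsto z^{2/3}$, and sum over $j$ first. ∎

## 4 Polynomial Rates

**Corollary 5.** *Suppose $\mathrm{fat}_\theta\le(V/\theta)^q$ for all $\theta>0$, and let $n=(V/\beta)^q\ge1$.*

1. *If $0<q<1$, then $m(\beta)\le C_qn$ in any dimension, finite or infinite.*
2. *If $q=1$ and the dimension is $d\ge n$, then $m(\beta)\le Cn\log^{3/2}(2d/n)$.*
3. *If $q>1$ and the dimension is $d\ge n$, then $m(\beta)\le C_qn^{1/q}d^{1-1/q}$.*

*Proof.* Apply (2) at scale $\beta/C$. The first sum is at most $C_qn$. Since $\mathrm{fat}_\theta\le d$, the quantity raised to the power $2/3$ in the second sum is at most $C_q2^{-j}\min\{d,n2^{jq}\}$.

For $q<1$ these bounds decay geometrically. For $q=1$ they are constant for $O(\log(2d/n))$ indices and then decay geometrically. For $q>1$ they decay geometrically on both sides of $2^j=(d/n)^{1/q}$. ∎

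Combining this with the lower bound of Srebro and Sridharan, we obtain for every pair $(\mathcal W,\mathcal X)$ and every $0<q<1$, as $\beta\to0$,

$$m(\beta)=O(\beta^{-q})\quad\Longleftrightarrow\quad\mathrm{fat}_\beta=O(\beta^{-q}).$$

Likewise, $\mathrm{fat}_\beta=\Theta(\beta^{-q})$ implies $m(\beta)=\Theta(\beta^{-q})$. The first row of the table is attained by the cube $[-2\beta,2\beta]^k$ with $k=\lfloor n/4\rfloor$ and $\mathcal X$ the unit $\ell_1$ ball.

**Example 1 (ellipsoids).** Let $\mathcal W\subset\ell_2$ be the ellipsoid with semi-axes $j^{-\alpha}$, and let $\mathcal X$ be the unit ball. Every set $\mathcal W(x_1,\dots,x_k)$ has volume at most $(C_\alpha k^{-1/2-\alpha})^k$, and the first $k$ coordinates are shattered at scale $k^{-1/2-\alpha}$. For $\alpha>1/2$, the optimal error after $T$ queries is therefore $\Theta(T^{-1/2-\alpha})$. Bullins *et al.* (2026) obtain this rate, up to logarithms, for Sobolev balls in the complementary range $\alpha\le1/2$.

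## 5 Matching Lower Bounds

Let $M_q(d,n)$ be the supremum of $m(\beta)$ over pairs of dimension at most $d$ for which $\mathcal X$ is convex and $\mathrm{fat}_\theta\le n(\beta/\theta)^q$ for all $\theta>0$. By scaling, it does not depend on $\beta$.

**Theorem 6.**

1. *If $q\ge1$ and $n\ge C^q$, then $\sup_dM_q(d,n)=\infty$.*
2. *If $1<q\le2$, $d\ge C$ and $C\log d\le n\le d$, then $M_q(d,n)\ge c\,n^{1/q}d^{1-1/q}$.*
3. *If $d\ge C$ and $\log^3d\le n\le d^{1/10}$, then $M_1(d,n)\ge c\,n\log^{3/2}d$.*

Part 3 also shows that the exponents $2/3$ and $3/2$ in Theorem 2 cannot be replaced by $p$ and $1/p$ for any $p>2/3$.

### 5.1 A Resisting Oracle in Phases

We repeat the resisting oracle of Nemirovski & Yudin (1983) and Srebro & Sridharan (2012) over $L$ phases of $r$ queries each.

At the start of phase $l$, the adversary selects $x_{l,1},\dots,x_{l,r}\in\mathcal X$. When the query $w_t$ arrives, it takes the unused index $a$ maximizing $|\langle w_t,x_{l,a}\rangle|$, and a sign $\sigma_{l,a}$ with $\sigma_{l,a}\langle w_t,x_{l,a}\rangle\le0$.

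**Lemma 7.** *Let $\gamma>0$ and $0\le\delta\le\gamma/(4L)$. Suppose that against every sequence of queries the adversary can ensure the following.*

- *Every query $w$ made before phase $l$ satisfies $|\langle w,x_{l,a}\rangle|\le\delta$ for all $a$.*
- *At the end, some $w^*\in\mathcal W$ satisfies $\sigma_{l,a}\langle w^*,x_{l,a}\rangle\ge\gamma$ for all $l,a$.*

*Then $m(\gamma/2)\ge Lr$.*

*Proof.* Fix $0<\eta<\gamma/(4Lr)$. At query $t$, define

$$\ell_t(w)=-\sigma_{l,a}\langle w,x_{l,a}\rangle-l\delta-t\eta,$$

and answer according to $\max_{t'\le t}\ell_{t'}$.

Every later piece is strictly below $\ell_t$ at $w_t$. Within a phase this follows from the choice of $a$, and for later phases it follows from the first hypothesis. By locality, all answers are those of the single function $f=\max_t\ell_t$.

Each of the $Lr$ points has $f(w_t)>-\gamma/2$, while $f(w^*)\le-\gamma$. Treating the output as one more query completes the proof. ∎

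### 5.2 Trees and Their Random Projections

Fix integers $s,b,L$. Start with a *family* of $b$ nodes at depth one. Below each node of depth less than $L$, attach one family of $b$ children for each label $\sigma\in\{\pm1\}^s$. Give every node $s$ coordinates of its own, and let $N$ be the total number of coordinates.

A *signed path* is a sequence $v_1,\sigma_1,\dots,v_L,\sigma_L$ in which $v_1$ has depth one and $v_{l+1}$ belongs to the $\sigma_l$-family of $v_l$. It defines a vector in $\mathbb R^N$ that equals $\sigma_l$ on the coordinates of $v_l$ and vanishes elsewhere. Let $P$ be the convex hull of these vectors. Their average is zero, so $0\in P$.

**Lemma 8.** *The projection of $P$ on any set of at most $k$ coordinates is covered by $4^k$ balls in $\ell_1$ of radius $2\min\{s,k\}$.*

*Proof.* One ball of radius $k$ always suffices. For the radius $2s$, mark the nodes that own a chosen coordinate. List them in depth-first order, keeping families contiguous.

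Write $u\in P$ as the mean of a random signed path, and let $\mu(v)$ be the probability that $v$ is its deepest marked node. On the coordinates of a marked node $v$,

$$u_v=\mu(v)y_v+\sum_\sigma\mu(I_{v,\sigma})\,\sigma,\qquad y_v\in[-1,1]^s.$$

Here $I_{v,\sigma}$ is the set of marked nodes in or below the $\sigma$-family of $v$, which is an interval of the list. At most $k$ of these intervals are nonempty, since the first node of an interval determines $(v,\sigma)$.

Round the partial sums of $\mu$ down to multiples of $1/k$. There are at most $\binom{2k}k\le4^k$ outcomes, and each determines every $\mu(I_{v,\sigma})$ to within $1/k$. These errors contribute at most $s$ in $\ell_1$. The terms $\mu(v)y_v$ contribute at most another $s$. ∎

To pass from coverings to shattering, note that $\operatorname{vol}\mathcal W(x_1,\dots,x_k)$ is convex and even in each $x_j$. Indeed, it is the integral of the widths, in direction $x_j$, of the fibers of $\mathcal W$ over the other coordinates. Consequently:

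> $(*)$ If $\mathcal X$ is the absolutely convex hull of $\mathcal X'$ and $\mathrm{fat}_\theta\ge k\ge1$, then some distinct $x_1,\dots,x_k\in\mathcal X'$ satisfy $\operatorname{vol}\mathcal W(x_1,\dots,x_k)\ge\theta^k$.

An $\ell_1$ ball of radius $\rho$ in $\mathbb R^k$ has volume at most $(2e\rho/k)^k$.

Now take $d\ge C$, $s\ge4\log_2d$, $b=2^s$ and $T=Ls\le d$. For a matrix $G\in\mathbb R^{d\times N}$, let $G_v$ be its $d\times s$ block belonging to $v$. Define

$$\mathcal W_G=GP+\frac T{\sqrt d}B_2^d,\qquad \mathcal X_G=\operatorname{absconv}\Big(\{\text{columns of }G\}\cup\sqrt{T/d}\,B_2^d\Big).$$

Write $\Pi_E$ for the orthogonal projection onto $E$, and $\|\cdot\|$ for the operator norm. The Appendix shows that a Gaussian matrix has the following properties with positive probability.

**Lemma 9.** *There is a matrix $G$ for which the following hold.*

*(a) $\mathcal W_G\subset C\sqrt T\,B_2^d$, and $\|(G^\top G-I)u\|_\infty\le CT/\sqrt d$ for all $u\in P$.*

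*(b) For any two subspaces $E_1,E_2\subset\mathbb R^d$, every family contains a node $v$ with*

$$\|G_v^\top G_v-I\|\le C\sqrt{s/d},\qquad\|\Pi_{E_j}G_v\|\le C\sqrt{(s+\dim E_j)/d}\quad(j=1,2).$$

*(c) If $k\ge1$ points of $\mathcal X_G$ are $\theta$-shattered by $\mathcal W_G$, then $k\le d$ and*

$$\theta\le C\big(\min\{1,s/k\}+T/\sqrt{dk}\big).$$

### 5.3 Proof of Theorem 6

**Part 1.** Take $s=1$, $b=4L^2$, $\mathcal W=P$ and $\mathcal X=B_1^N$. Lemma 8 and $(*)$ give $\mathrm{fat}_\theta\le C/\theta$. Since $\mathrm{fat}_\theta$ is an integer, it is also at most $(C/\theta)^q$.

Every query has $\ell_1$ norm at most one on each family. So the current family contains a node at which all earlier queries have absolute value at most $L/b=1/(4L)$. Use its coordinate for a phase of length one, and pass to the family determined by the resulting sign. The final signed path serves as $w^*$. Lemma 7 gives $m(1/2)\ge L$, and $L$ is arbitrary.

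**Part 2.** Consider $(\mathcal W_G,\mathcal X_G)$ with $T\le c_0d$, where $c_0$ is a small constant. We first show that $m(c)\ge T$.

Before phase $l$, let $E$ be the span of all earlier queries and of the columns of $G_{v_1},\dots,G_{v_{l-1}}$. Then $\dim E\le2T$. We also maintain a vector $z_{l-1}\in E$, starting from $z_0=0$. Apply Lemma 9(b) to $E$ and $\operatorname{span}(z_{l-1})$ to choose $v_l$ in the current family. Put

$$Y_l=\Pi_EG_{v_l},\qquad X_l=G_{v_l}-Y_l .$$

The columns of $X_l$ vanish on earlier queries and lie in $C\mathcal X_G$. Use them, divided by $C$, for this phase. When the signs $\sigma_l\in\{\pm1\}^s$ have been determined, put $z_l=z_{l-1}+Y_l\sigma_l$ and pass to the $\sigma_l$-family of $v_l$.

The ranges of the $X_l$ are mutually orthogonal, and $\|X_l^\top X_l-I\|\le C\sqrt{T/d}\le1/2$. Hence the vector

$$w=\sum_lX_l(X_l^\top X_l)^{-1}\sigma_l$$

satisfies $X_l^\top w=\sigma_l$ for all $l$. It lies within $CT/\sqrt d$ of

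$$\sum_lX_l\sigma_l=\sum_lG_{v_l}\sigma_l-z_L .$$

The sum on the right belongs to $GP$. The choice of $v_l$ gives

$$|z_l|^2\le|z_{l-1}|^2+C|z_{l-1}|\,s/\sqrt d+CsT/d .$$

So $Z=\max_l|z_l|$ satisfies $Z^2\le CZT/\sqrt d+CT^2/d$, and $Z\le CT/\sqrt d$. Thus $w\in C\mathcal W_G$. Lemma 7 with $\delta=0$ gives $m(\beta)\ge T$ for a universal constant $\beta>0$.

Now take

$$s=\lfloor cn\rfloor,\qquad L=\big\lfloor\min\{(d/s)^{1-1/q},\,c_0d/s\}\big\rfloor,$$

with $c$ small. Then $L\ge1$ and $T\ge c'n^{1/q}d^{1-1/q}$. For $k\le d$ and $1<q\le2$, both terms in Lemma 9(c) are at most $(s/k)^{1/q}$. Therefore $\mathrm{fat}_\theta\le s(C/\theta)^q\le n(\beta/\theta)^q$, as required.

**Part 3.** Put

$$J=\lfloor\tfrac13\log_2d\rfloor,\qquad s=\lceil4\log_2d\rceil,\qquad L=\lfloor cn\sqrt J/s\rfloor,\qquad T=Ls.$$

For large $d$, we have $L\ge J^2$ and $T\le d^{1/9}$. For $1\le i\le J$, take a pair from Lemma 9 in dimension $d_i=\lfloor2^{-i}d\rfloor\ge\sqrt d$, with matrix $G^i$. Let $\mathcal W$ and $\mathcal X$ be the Cartesian products of these sets. The total dimension is at most $d$.

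*Shattering.* By Lemma 9(c), the $i$-th pair has fat-shattering dimension at most $Cs/\theta+\min\{d_i,CT^2/(d_i\theta^2)\}$. The minimum is also at most $C(d_iT/\theta)^{1/2}$. Lemma 1 therefore bounds its entropy by

$$H_i(\theta)\le C\Big(\frac s\theta+\min\Big\{\frac{T^2}{d_i\theta^2},\Big(\frac{d_iT}\theta\Big)^{1/2}\Big\}\Big).$$

Given $\theta$, put

$$k=T/\theta,\qquad \omega_i=\min\{d_i/k,\,k/d_i\},\qquad \theta_i=\theta\big(1/J+\omega_i^{1/4}\big).$$

Then $\sum_i\theta_i\le C\theta$ and $H_i(\theta_i)\le C(sJ/\theta+k\omega_i^{3/8})$. Adding the covers of the factors gives

$$H(C\theta)\le C(sJ^2/\theta+k)\le CT/\theta.$$

By Lemma 1, $\mathrm{fat}_\theta\le CT/\theta$. This is at most $n\beta/\theta$ for $\beta=\sqrt J/4$, if the constant in $L$ is small enough.

*A sign matrix.* Let $r=\lfloor c_1J\rfloor$ with $c_1$ small. There is a matrix $U\in\{\pm1\}^{r\times J}$ such that

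$$\text{for each }\sigma\in\{\pm1\}^r\text{, some }y\in\{\pm1\}^J\text{ has }\sigma_h(Uy)_h\ge\sqrt J\text{ for all }h. \tag{5}$$

Indeed, for a random $U$, Khintchine's inequality together with symmetrization and contraction gives

$$\mathbb E\inf_{|a|=1}\|U^\top a\|_1\ge J/\sqrt2-2\sqrt{rJ}\ge J/2 .$$

By duality, for some $U$ the set $U[-1,1]^J$ contains every vector $J\sigma/(2\sqrt r)$. Spencer's theorem rounds a preimage to a sign vector with error $C\sqrt r$. This proves (5) when $c_1$ is small.

*The adversary.* In each phase, use Lemma 9(b) to choose a node $v^i$ in the current family of each factor. The subspace is the span of the $i$-th components of the earlier queries, and has dimension at most $JT$. Offer the $rs$ vectors

$$x_{h,a}=\big(U_{hi}\,G^i_{v^i}e_a\big)_{i\le J}\in\mathcal X,\qquad h\le r,\ a\le s .$$

By Lemma 9(a) and (b), their absolute values on earlier queries are at most $\delta=CJ^{3/2}Td^{-1/4}$. Note that $L\delta\to0$ as $d\to\infty$.

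After the phase, apply (5) for each $a$ to the signs $(\sigma_{h,a})_h$, obtaining $(y_{i,a})_i$. In factor $i$, pass to the family labeled $(y_{i,a})_a$.

At the end, let $w^*$ consist of the images under the $G^i$ of the $J$ signed paths. By Lemma 9(a), in every phase

$$\sigma_{h,a}\langle w^*,x_{h,a}\rangle\ge\sqrt J-CJTd^{-1/4}\ge\sqrt J/2 .$$

Lemma 7 gives $m(\sqrt J/4)\ge rT\ge c\,nJ^{3/2}$. ∎

## 6 Discussion

The fat-shattering dimension is defined by points fixed in advance, whereas an oracle chooses its sub-gradients adaptively. Theorem 2 bounds the cost of this adaptivity by the amount of shattering at scales finer than the target accuracy. For $q<1$ the fine scales are summable, and the lower bound of Srebro and Sridharan has the right order. For $q\ge1$ they are not summable, and Theorem 6 shows that they can be used to hide the oracle's future answers. These examples are in the spirit of James's (1978) nonreflexive spaces of type 2, where independent sums behave well and martingales do not.

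Several questions remain open. For $q>2$ the examples for $q=2$ still apply, but we have not determined the power of $d$ between $1/2$ and $1-1/q$. Our algorithm relies on a net and a fixed point, and we do not claim that it is computationally efficient. Finally, Theorem 6 concerns deterministic algorithms, and the dependence on $d$ for randomized algorithms may be smaller.

## Appendix

*Proof of Lemma 1.* The first inequality follows from (1), since $12\ge e\sqrt{2\pi e}$.

For the second, we use the completion argument of Alon *et al.* (2021). Let $\mathcal P\subset\{+,-,*\}^m$, and call a set of coordinates shattered if all patterns of $+$ and $-$ occur on it. Suppose no set of more than $k$ coordinates is shattered. Let $\operatorname{sh}(\mathcal P)$ count the shattered sets. The two subclasses obtained by fixing one coordinate to $+$ or to $-$ have counts summing to at most $\operatorname{sh}(\mathcal P)$.

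Scan the coordinates of a member of $\mathcal P$, always guessing the sign whose subclass has the larger count. Restrict the class only when the member has the opposite sign. Each error at least halves the count, so there are at most $\log_2\binom m{\le k}$ errors. Their positions determine a full sign vector that agrees with the member wherever it is not $*$. Apply the bound $\log\binom m{\le k}\le k\ell+me^{-\ell}$ twice. For any $\ell\ge1$, the logarithm of the number of completions is at most

$$2k\ell^2+3\ell e^{-\ell}m. \tag{6}$$

Now take $M\ge2$ functions of the linear class at pairwise $L_2(\nu)$ distance greater than $6\theta$, and put $s_j=2^j\theta$. Each pair $u,u'$ has an index $j\ge0$ with $\nu(|u-u'|>2s_j)\ge8^{-j}$. Otherwise its squared distance would be at most $4\theta^2+\sum_j16s_j^28^{-j}=36\theta^2$.

Let $S_j$ consist of the first $\lceil2\cdot8^j\log M\rceil$ points of an i.i.d. sample from $\nu$. By a union bound, there is a sample for which each pair differs by more than $2s_j$ at a point of some $S_j$.

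We encode each function from coarse scales to fine ones, starting where $2s_j$ exceeds the range of the class. Suppose its values on $S_{j+1}\supset S_j$ are known to lie in intervals of length $4s_j$. On $S_j$, record $+$ or $-$ where the value is more than $s_j/2$ above or below the midpoint, and $*$ elsewhere. These patterns shatter at most $\mathrm{fat}_{s_j}$ points. Specifying a completion reduces an interval length $z$ to $(z+s_j)/2$. Two such steps reduce $4s_j$ to less than $2s_j$.

Distinct functions receive distinct codes. Taking $\ell=7(j+1)$ in (6) gives

$$\log M\le C\sum_j(j+1)^2\,\mathrm{fat}_{s_j}+\tfrac12\log M .$$

A maximal separated set is a cover, which completes the proof. ∎

*Total boundedness in Theorem 2.* We may translate $\mathcal W$ so that it contains $0$, since this changes neither $H$ nor $\|\cdot\|_{\mathcal W}$. Fix $\delta>0$, and run Gaussian elimination on the kernel $K(w,x)=\langle w,x\rangle$. As long as some entry has $|K(w',x')|>\delta$, replace $K$ by

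$$K-K(\cdot,x')K(w',\cdot)/K(w',x').$$

After $k$ steps, the pivots satisfy $|\det(\langle w_a,x_b\rangle)_{a,b\le k}|>\delta^k$. So $\mathcal W(x_1,\dots,x_k)$ contains a simplex of volume at least $\delta^k/k!$. For $k=2^in$, inequality (1) gives $\delta\le Cn2^i\rho_i$, which fails for large $i$.

The elimination therefore stops. The original kernel is then uniformly within $\delta$ of a finite sum $\sum_j\phi_j(w)\psi_j(x)$ with bounded factors. Hence $\mathcal X$ has a finite $5\delta$-net in $\|\cdot\|_{\mathcal W}$. ∎

*Proof of Lemma 9.* Let $G$ have independent $N(0,1/d)$ entries. There are $4^T$ signed paths, and $\log N\le CT\le Cd$. By Gaussian concentration, with probability at least $0.9$ all columns have norm at most $C$ and $GP\subset C\sqrt T B_2^d$. This gives the first assertion of (a).

For a matrix $Y$, put

$$\Theta(Y)=\max_{S\ne\emptyset}|S|^{-1/2}\,\mathbb E_g\max_{u\in P}|\langle g_S,Yu\rangle|,$$

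where $g_S$ is a standard Gaussian vector supported on the set of coordinates $S$. This is a seminorm.

Let $G'$ be an independent copy of $G$. Then $A=(G+G')/\sqrt2$ and $B=(G-G')/\sqrt2$ are independent copies too, and $G^\top G-G'^\top G'=A^\top B+B^\top A$. Jensen's inequality gives

$$\mathbb E\,\Theta(G^\top G-I)\le2\,\mathbb E\,\Theta(A^\top B).$$

Condition on $B$, and let $\rho=\max_{u\in P}|Bu|$. The term of $\Theta(A^\top B)$ indexed by a set of size $k$ has mean at most $C\rho\sqrt{T/d}$. It is $\rho/\sqrt k$-Lipschitz in $A$ for the Frobenius norm. It therefore exceeds its mean by $z\rho/\sqrt d$ with probability at most $e^{-kz^2/2}$.

There are at most $N^k$ sets of size $k$. A union bound shows that the conditional expectation of $\Theta(A^\top B)$ is at most $C\rho\sqrt{T/d}$. Since $\mathbb E\rho\le C\sqrt T$, with probability at least $0.9$ we have

$$\Theta(G^\top G-I)\le CT/\sqrt d. \tag{7}$$

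Singleton sets $S$ give the second assertion of (a).

For (b), first fix the two subspaces. By the standard norm bounds for Gaussian matrices, each node of a family qualifies independently with probability at least $1/2$. Pairs of orthogonal projections have a $1/d$-net in operator norm of size at most $(3d)^{2d^2}$. There are at most $4^T$ families, each with $2^s\ge d^4$ nodes. A union bound gives (b) on the net with probability at least $0.9$. Passing from the net to arbitrary projections preserves their ranks and adds at most $C/d$ to the norms.

Fix $G$ with all these properties. For (c), apply $(*)$ to obtain distinct points $x_1,\dots,x_k$, each a column of $G$ or a vector of norm at most $\sqrt{T/d}$. Let $S$ index the columns among them. Then

$$\mathcal W_G(x_1,\dots,x_k)\subset(P_S\times\{0\})+K,$$

where $P_S$ is the projection of $P$ and $K$ is the sum of three sets:

- the error $(G^\top G-I)P$ restricted to $S$;
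- the ball $(T/\sqrt d)B_2^d$ evaluated on the columns;
- the set $\mathcal W_G$ evaluated on the short vectors.

Each has Gaussian width at most $CT\sqrt{k/d}$, the first by (7) and the other two by Cauchy–Schwarz. By Sudakov's inequality, $K$ is covered by $e^k$ Euclidean balls of radius $CT/\sqrt d$.

Combining this with Lemma 8, we cover $\mathcal W_G(x_1,\dots,x_k)$ by $(4e)^k$ balls in $\ell_1$ of radius $2\min\{s,k\}+CT\sqrt{k/d}$. Comparing their total volume with $\theta^k$ proves (c). ∎
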